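# Minimax Uniform Rates for the Distribution of Small Errors From Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang (2022) proposed an estimator of the error characteristic function from two repeated measurements. Their uniform rate on $[-T,T]$ contains the factor $n^{-1/2}T\log T$ and does not involve the smoothness of the error-free variable $X$. This paper finds the minimax rate, up to constants and for all $n\ge2$ and $T\ge1$, in the regime where that factor is the whole rate: the errors are of size $O(1/T)$, with $3+\delta$ moments and a characteristic function bounded away from zero on $[-T,T]$. The density of $X$ is unknown and bounded, and its characteristic function obeys two-sided decay bounds. The rate $n^{-1/2}T$ cannot be improved if $X$ is supersmooth, or ordinary smooth of order $\beta_x>3/2$. For $1/2<\beta_x\le3/2$ the minimax rate is faster, and a new estimator attains it. For example, if $3/4<\beta_x<3/2$, uniformly consistent estimation is possible exactly when $T=o(n^{3/(4\beta_x)})$, whereas the Chen–Zhang estimator requires $T=o(n^{1/2})$.

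**Keywords:** Kotlarski's identity; minimax lower bound; small measurement errors.

**JEL codes:** C13, C14.

## 1 Introduction

Measuring a variable twice is the usual way to learn how accurate the measurements are. If $Y_1=X+\epsilon_1$ and $Y_2=X+\epsilon_2$ with independent, identically distributed errors, then $Y_1-Y_2$ reveals the modulus of the error characteristic function $\varphi_\epsilon$. This suffices for symmetric errors with non-vanishing $\varphi_\epsilon$ (Delaigle, Hall, and Meister 2008). In general the phase is needed as well, and it is identified by the lemma of Kotlarski (1967).

Li and Vuong (1998) turned that lemma into an estimator, whose analysis was refined by Comte and Kappus (2015) and Kurisu and Otsu (2022). Chen and Zhang (2022) (CZ, hereafter) sharpened the uniform rates again. They also introduced an estimator $\tilde\varphi_\epsilon$ in which $X$ and $\epsilon_1$ exchange roles. For fixed distributions, and under growth conditions on $T$, their bounds for it can all be written as

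$$\sup_{|t|\le T}|\tilde\varphi_\epsilon(t)-\varphi_\epsilon(t)|=O_P\big(n^{-1/2}T\log T\cdot|\varphi_\epsilon(T)|^{-2}\big).\tag{1}$$

The last factor reflects ill-posedness. The first, $n^{-1/2}T\log T$, is common to every entry of their Table 1. CZ also emphasize that the smoothness of $X$ is absent from (1). Are the common factor and the irrelevance of $X$ properties of the problem, or only of the estimator?

To isolate these questions, we consider errors of size $O(1/T)$ for which the last factor in (1) stays bounded. Such shrinking errors are a standard way to model accurate measurements (Chesher 1991; Delaigle 2008; Evdokimov and Zeleneev 2026).

This paper makes two contributions. First, it proves a lower bound for all estimators. The bound shows that $n^{-1/2}T$ is optimal when $X$ is supersmooth, or ordinary smooth of order $\beta_x>3/2$, and the CZ estimator attains this rate when $T=o(\sqrt n)$. Second, it constructs an estimator that matches the lower bound for every $\beta_x>1/2$, provided that $X$ has a bounded density. The smoothness of $X$ does matter: the minimax rate changes form at $\beta_x=3/2$ and again at $\beta_x=3/4$. For exponential $X$ and $T=\sqrt n$, the CZ estimator is inconsistent, while the new one converges at rate $n^{-1/4}$.

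The rate results cited above for asymmetric errors are upper bounds for a fixed error distribution. Capitao-Miniconi, Gassiat, and Lehéricy (2024) obtain a logarithmic minimax rate for a different target, the density of a compactly supported $X$ under nearly unrestricted errors. Evdokimov and Zeleneev (2026) estimate finitely many moments of shrinking errors as nuisance parameters. We know of no earlier minimax result for the problem studied here.

Several tools come from earlier work. Minimum distance estimation in this model is due to Neumann (2007), and a dyadic recursion in the frequency was used by Hall and Yao (2003). Recovering a phase from a bispectrum is classical (Lii and Rosenblatt 1982). The lower bound uses random Fourier series in the manner of Salem and Zygmund (1954). The way an unknown shape discounts information has a counterpart in shift estimation (Dalalyan, Golubev, and Tsybakov 2006).

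Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 explains the rate informally, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Model and the Estimators

We observe an i.i.d. sample $\{Y_{j1},Y_{j2}\}_{j=1}^n$ from

$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2,$$

where $X,\epsilon_1,\epsilon_2$ are independent and both errors are distributed as $\epsilon$. For $T\ge1$, the loss of an estimator $\hat\varphi$ is

$$L_T(\hat\varphi)=\sup_{|t|\le T}|\hat\varphi(t)-\varphi_\epsilon(t)|.$$

Fix $p\in(3,4]$, $M>0$, $\kappa\in(0,1)$ and $0<c_x\le C_x$. Fix also an ordinary smooth (OS) or supersmooth (SS) envelope:

$$\text{OS: } a(t)=(1+|t|)^{-\beta_x},\ \beta_x>\tfrac12;\qquad \text{SS: } a(t)=(1+|t|)^{\beta_x}e^{-|t|^{\rho_x}/\mu_x},\ \rho_x,\mu_x>0,\ \beta_x\in\mathbb R.$$

**Assumption 1.** *$X$ has a density bounded by $C_x$, $\mathbb E|X|^p\le C_x$, and $c_xa(t)\le|\varphi_X(t)|\le C_xa(t)$ for all $t$.*

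**Assumption 2.** *$\mathbb E\epsilon=0$, $\mathbb E|T\epsilon|^p\le M$, and $|\varphi_\epsilon(t)|\ge\kappa$ for $|t|\le T$.*

Let $\mathcal P_T$ be the set of models satisfying both assumptions. For SS envelopes and for $\beta_x>1$, Assumption 1 is a uniform version of the conditions of CZ, which imply a bounded density. The range $1/2<\beta_x\le1$ is additional. Assumption 2 covers $\epsilon=U/T$ for a fixed $U$, but the actual scale of the errors need not be known.

The CZ estimator is

$$\tilde\varphi_\epsilon(t)=\exp\left(\int_0^t\frac{\sum_j\mathrm iY_{j1}e^{\mathrm iu(Y_{j1}-Y_{j2})}}{\sum_je^{\mathrm iu(Y_{j1}-Y_{j2})}}\,du-\frac{\mathrm it}{n}\sum_jY_{j1}\right).$$

To define the new estimator, let $\varphi(s)=\varphi_\epsilon(Ts)$ be the characteristic function of $U=T\epsilon$. Let $\Phi$ be the set of all such functions allowed by Assumption 2, which does not depend on $T$. Put $S_j=T(Y_{j1}+Y_{j2})/2$ and $D_j=T(Y_{j1}-Y_{j2})$. For $0\le h\le s\le1$ and $\psi\in\Phi$, define

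$$\hat B(h,s)=\frac1{n(n-1)}\sum_{j\ne k}e^{\mathrm ih(S_j-S_k)}\cos\big((s-h/2)D_j\big)\cos(hD_k/2),$$

$$\hat d(s)=\frac1n\sum_j\cos(sD_j),\qquad b_\psi(h,s)=\psi(s)\psi(h-s)\psi(-h).$$

**Lemma 1.** *The means of $\hat d$ and $\hat B$ are $d(s)=|\varphi(s)|^2$ and $B(h,s)=|\varphi_X(Th)|^2\,b_\varphi(h,s)$.*

Thus $B$ has the phase of $b_\varphi$, whatever the phase of $\varphi_X$ may be. Define

$$\omega(t)=\min\{1,na(t)^2\},\qquad w(h)=h\,\omega(Th),\qquad N_\ell=\int_0^\ell h\,w(h)\,a(Th)^2dh.$$

With $\ell$ running over $\frac12,\frac14,\frac18,\dots$, let

$$\hat Q(\psi)=\sup_{0\le s\le1}\big||\psi(s)|^2-\hat d(s)\big|+\sum_\ell\frac1{N_\ell}\sup_{\ell\le s\le2\ell}\left|\operatorname{Im}\int_0^\ell w(h)\hat B(h,s)\overline{b_\psi(h,s)}\,dh\right|.\tag2$$

Choose $\check\varphi\in\Phi$ with $\hat Q(\check\varphi)\le\inf_\Phi\hat Q+1/n$, and set $\check\varphi_\epsilon(t)=\check\varphi(t/T)$.

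For each sample, the $\ell$-th term in (2) is $O(\ell)$ uniformly in $\psi$. Hence $\hat Q$ is finite and continuous for the uniform norm on $[-1,1]$, and $\check\varphi$ can be chosen measurably from a countable dense subset of $\Phi$.

## 3 Main Results

The results are expressed through

$$J_n(T)=\int_0^Tt^2a(t)^2\min\{1,na(t)^2\}\,dt,\qquad r_n(T)=\min\left\{1,\frac{T}{\sqrt{nJ_n(T)}}\right\}.\tag3$$

Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $T$.

### 3.1 The Upper Bound

**Theorem 1.** *There is a constant $C$ such that, for all $n\ge2$ and $T\ge1$,*

$$\sup_{\mathcal P_T}\mathbb E\,L_T(\check\varphi_\epsilon)\le C\,r_n(T).$$

### 3.2 The Lower Bound

**Theorem 2.** *Suppose that $c_x$ is small enough and $C_x$ is large enough, depending only on the envelope $a$.*

*(i) There is $c>0$ such that, for all $n\ge2$ and $T\ge1$,*

$$\inf_{\hat\varphi}\sup_{\mathcal P_T}P\big[L_T(\hat\varphi)\ge c\,r_n(T)\big]\ge\tfrac14,$$

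*where the infimum is over all estimators.*

*(ii) Let $U^\circ$ have mean zero, a density bounded by a multiple of $(1+|u|)^{-6}$, $\mathbb E|U^\circ|^p<M$, and $\min_{|s|\le1}|\varphi_{U^\circ}(s)|>\kappa$. For some $\eta\in(0,1)$ and $c>0$ depending on $U^\circ$, part (i) remains true when the errors are restricted to satisfy $\varphi_\epsilon(t)=(1-\eta)\varphi_{U^\circ}(t/T)$ for $|t|\ge T$.*

Taking $U^\circ$ Laplace or normal with a small variance shows that the bound holds for OS errors and for SS errors. It therefore applies to all four smoothness combinations considered by CZ.

### 3.3 The Rate of the CZ Estimator

**Theorem 3.** *Let $T=T_n\ge1$.*

*(i) If $T=o(\sqrt n)$, then $L_T(\tilde\varphi_\epsilon)=O_P(T/\sqrt n)$ uniformly over $\mathcal P_T$.*

*(ii) Let $T\to\infty$ and $\epsilon=U/T$, where the laws of $X$ and $U$ are fixed, $U$ is nondegenerate, and Assumptions 1 and 2 hold. Then*

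$$\lim_{c\downarrow0}\liminf_{n\to\infty}P\big[L_T(\tilde\varphi_\epsilon)\ge c\min\{1,T/\sqrt n\}\big]=1.$$

### 3.4 Summary of Results and Some Remarks

Table 1 evaluates (3). In the OS case the integral is split at $K_n=n^{1/(2\beta_x)}$. By Theorems 1 and 2, a uniformly consistent estimator exists if and only if $T=o(T_n^*)$.

**Table 1: Minimax Uniform Rates**

| Law of $X$ | Rate for $T\le K_n$ | Rate for $T>K_n$ | $T_n^*$ |
|---|---|---|---|
| SS, or OS with $\beta_x>3/2$ | $T/\sqrt n$ | $T/\sqrt n$ | $\sqrt n$ |
| OS, $\beta_x=3/2$ | $T/\sqrt{n\log(2T)}$ | $T/\sqrt{n\log n}$ | $\sqrt{n\log n}$ |
| OS, $3/4<\beta_x<3/2$ | $T^{\beta_x-1/2}/\sqrt n$ | $T/n^{3/(4\beta_x)}$ | $n^{3/(4\beta_x)}$ |
| OS, $\beta_x=3/4$ | $T^{1/4}/\sqrt n$ | $T/\big(n\sqrt{\log(2T/K_n)}\big)$ | $n\sqrt{\log n}$ |
| OS, $1/2<\beta_x<3/4$ | $T^{\beta_x-1/2}/\sqrt n$ | $T^{2\beta_x-1/2}/n$ | $n^{2/(4\beta_x-1)}$ |

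*Note: Rates are truncated at one. The rate in the first row holds for every $T$.*

Three conclusions follow. First, when $T\to\infty$ and $T=o(\sqrt n)$, the CZ estimator is rate optimal in the first row and in no other. In that row, the logarithm is the only part of the common factor that can be removed.

Second, the gain from a rough $X$ is polynomial, and it occurs for laws of $X$ that CZ allow. Gamma distributions with shape in $(1,3/2)$ are an example.

Third, $T_n^*/n\to\infty$ when $\beta_x\le3/4$. The errors can then be much smaller than the typical gap between neighboring values of $X$ in the sample, and their phase can still be recovered.

**Remark 1** (Unknown $\beta_x$). Suppose that $X$ is OS and $\beta_x$ is only known to lie in $[\beta_0,\beta_1]\subset(1/2,\infty)$. We may assume $T\le n^2$, since otherwise $r_n(T)=1$. Let $t_*=\min\{T,n^{1/(4\beta_1)}\}$. On half of the sample, equate $(1+t_*)^{-\hat\beta}$ to the modulus of the empirical characteristic function of $Y_1$ at $t_*$, and project $\hat\beta$ on $[\beta_0,\beta_1]$. By Chebyshev's inequality, $|\hat\beta-\beta_x|\log(1+t_*)\lesssim1$ with probability $1-O(n^{-1/2})$. On that event $(1+t)^{-\hat\beta}\asymp a(t)$ on $[0,T]$, the only range used in the proof of Theorem 1. Applying (2) to the other half therefore attains $r_n(T)$ without knowledge of $\beta_x$.

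**Remark 2** (The role of the unknown law of $X$). Theorem 2 is proved with two error laws, which are a fixed distance apart when $T\ge T_n^*$. Let $\Delta(s)$ be the resulting difference in $\mathbb Ee^{\mathrm isTY_1}$ for a given OS law of $X$. If that law were known, one could compute $n^{-1}\sum_j\int_0^1\overline{\Delta(s)}e^{\mathrm isTY_{j1}}ds$. Its two means differ by $\int_0^1|\Delta|^2\asymp T^{-2\beta_x}$, and its variance is $O(T^{-2\beta_x-1}/n)$ by (A.2) below. The two error laws could then be distinguished whenever $T=o(n^{1/(2\beta_x-1)})$. For $\beta_x<3/2$ this range extends far beyond $T_n^*$, which is why the proof randomizes the law of $X$.

## 4 A Heuristic Explanation for the Minimax Rate

This section is informal and is not used in the proofs.

Changing the phase of $\varphi_\epsilon$ leaves the law of $Y_1-Y_2$ unchanged. Given that difference, it displaces the average $(Y_1+Y_2)/2$ by an amount of order $1/T$. These displacements must be detected against the distribution of $X$. The CZ estimator does so through sample means, whose error is $n^{-1/2}$. This gives the rate $T/\sqrt n$.

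Fine features of the density of $X$ reveal a displacement more precisely. At a frequency $t\le T$, a displacement of $1/T$ changes $\varphi_X(t)$ by about $t\,a(t)/T$. With $\varphi_X$ known, the total information would be $nT^{-2}\int_0^Tt^2a(t)^2dt$. The integral diverges with $T$ exactly when $\beta_x\le3/2$.

However, a frequency is useful only to the extent that the phase of $\varphi_X(t)$ can be learned from the other observations. The fraction that can be learned is about $\min\{1,na(t)^2\}$, which leads to (3). Above $K_n$ the integrand becomes $nt^{2-4\beta_x}$. When $\beta_x<3/4$ these frequencies dominate, although $\varphi_X$ is below the sampling noise at each of them.

## 5 Conclusions

For errors of size $O(1/T)$ satisfying Assumption 2, and for $X$ satisfying Assumption 1, the minimax uniform rate for $\varphi_\epsilon$ is $r_n(T)$. The factor $n^{-1/2}T$ in the CZ bounds is unavoidable for smooth $X$ and can be improved for rough $X$. These results do not decide whether the factor $|\varphi_\epsilon(T)|^{-2}$ in (1) is sharp for a fixed error law. The estimator $\check\varphi_\epsilon$ was designed to attain the rate, and its efficient computation is not addressed.

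## A Proofs of the Main Results

### A.1 Proof of Lemma 1

By independence, $\mathbb E[e^{\mathrm ihS+\mathrm iuD}]=\varphi_X(Th)\varphi(h/2+u)\varphi(h/2-u)$. This is even in $u$, so it equals $\mathbb E[e^{\mathrm ihS}\cos(uD)]$. Taking $h=0$ gives $d$. The value at $u=s-h/2$, multiplied by the conjugate of the value at $u=h/2$, gives $B$. $\square$

### A.2 Proof of Theorem 1

Let $Q$ be the criterion (2) with $(d,B)$ in place of $(\hat d,\hat B)$. By Lemma 1, $Q(\varphi)=0$.

**Lemma 2.** *Uniformly over $\mathcal P_T$ and $\psi\in\Phi$, we have $\sup_{|s|\le1}|\psi(s)-\varphi(s)|\lesssim Q(\psi)$.*

*Proof.* It suffices to consider $s\ge0$. The moduli of $\psi$ and $\varphi$ differ by at most $Q(\psi)/(2\kappa)$. Let $\delta$ be the continuous argument of $\varphi/\psi$ on $[0,1]$ with $\delta(0)=0$. Both laws have mean zero and finite variance, so $\delta(s)=O(s^2)$. Moreover,

$$\operatorname{Im}\big(B\,\overline{b_\psi}\big)=|\varphi_X(Th)|^2\,|b_\varphi b_\psi|\,\sin\big(\delta(s)-\delta(s-h)-\delta(h)\big),$$

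and the factor before the sine is at least $a(Th)^2/C_1$, where $C_1=c_x^{-2}\kappa^{-6}$.

Let $Q_\ell$ be the $\ell$-th term of the series in $Q(\psi)$. For every $s\in[\ell,2\ell]$ there is $h\in(0,\ell]$ such that

$$\big|\sin\big(\delta(s)-\delta(s-h)-\delta(h)\big)\big|\le C_1Q_\ell\,h.\tag{A.1}$$

Otherwise the sine would keep one sign on $(0,\ell]$, and the integral defining $Q_\ell$ would exceed $Q_\ell N_\ell$ in absolute value.

Let $s_0\le1$ be the largest number such that $|\delta|\le\pi/6$ on $[0,s_0]$, and put $\Lambda(x)=\sup_{0<s\le x\wedge s_0}|\delta(s)|/s$. We claim that

$$\Lambda(2\ell)\le\lambda:=\Lambda(\ell)+2C_1Q_\ell.$$

If not, $|\delta(s)|-\lambda s$ has a positive maximum on $[0,2\ell\wedge s_0]$. Let $s$ be the smallest maximizer. Then $s>\ell$, so we can take $h$ as in (A.1). The argument of the sine lies in $[-\pi/2,\pi/2]$, and hence

$$|\delta(s)|\le|\delta(s-h)|+|\delta(h)|+2C_1Q_\ell h\le|\delta(s-h)|+\lambda h.$$

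Thus $s-h$ is also a maximizer, a contradiction.

Since $\Lambda(\ell)\to0$ as $\ell\to0$, summing the claim gives $\Lambda(1)\le2C_1Q(\psi)$. If $2C_1Q(\psi)<\pi/6$, continuity forces $s_0=1$ and the lemma follows. Otherwise it follows from $|\psi-\varphi|\le2$. $\square$

**Lemma 3.** *Let $0\le x\le\ell$, $|c_1(h,D)|\le\bar c(D)$ and $|c_2(h,D)|\le1$. Define*

$$H_{jk}=\int_0^xw(h)e^{\mathrm ih(S_j-S_k)}c_1(h,D_j)c_2(h,D_k)\,dh.$$

*The average of $H_{jk}$ over $j\ne k$ has variance $\lesssim\mathbb E[\bar c(D)^2]\,N_\ell/(nT)$.*

*Proof.* The density of $TX$ is at most $C_x/T$. By Plancherel's identity, any random function $F$ independent of $X$ satisfies

$$\mathbb E\left|\int_0^1 F(h)e^{\pm\mathrm ihTX}dh\right|^2\le\frac{2\pi C_x}{T}\,\mathbb E\int_0^1|F|^2.\tag{A.2}$$

Write $v^2=\mathbb E[\bar c(D)^2]$. Applying (A.2) to $X_1$ gives $\mathbb E|H_{12}|^2\lesssim v^2T^{-1}\int_0^\ell w^2$.

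Next, $|\mathbb E[e^{\pm\mathrm ihS}c_m(h,D)]|\le C_xa(Th)\,\mathbb E|c_m(h,D)|$ for $m=1,2$. By (A.2) again, the conditional mean of $H_{12}$ given either observation has second moment $\lesssim v^2T^{-1}\int_0^\ell w(h)^2a(Th)^2dh$. Hoeffding's decomposition now bounds the variance by a multiple of

$$\frac{v^2}{nT}\int_0^\ell w(h)^2\big(a(Th)^2+n^{-1}\big)dh.$$

The integral is at most $2N_\ell$, because $\omega\cdot(a^2+n^{-1})\le2a^2$. $\square$

*Proof of Theorem 1.* We have $Q(\check\varphi)\le2\sup_\Phi|\hat Q-Q|+1/n$, and the loss is at most 2. Also $J_n(T)\le T^2\int_0^\infty a^2$, so $n^{-1/2}\lesssim T/\sqrt{nJ_n(T)}$. By Lemma 2, it suffices to prove

$$\mathbb E\sup_\Phi|\hat Q-Q|\lesssim T/\sqrt{nJ_n(T)}.\tag{A.3}$$

The first term of (2) contributes at most $\int_0^1\mathbb E|\hat d'-d'|\lesssim n^{-1/2}$. It remains to treat the series.

**Step 1: A single scale.** Let $Z=\hat B-B$, and write

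$$Z(h,s)=Z(h,h)+\int_h^s\partial_2Z(h,u)\,du.$$

The term $Z(h,h)$ is real, because exchanging $j$ and $k$ conjugates the summand of $\hat B(h,h)$. Define

$$I(x)=\int_0^xw(h)Z(h,h)\,dh,\qquad I_u(x)=\int_0^xw(h)\,\partial_2Z(h,u)\,dh.$$

Every $\psi\in\Phi$ satisfies $|\psi'(u)|\le M^{2/p}|u|$. Thus $|\operatorname{Im}b_\psi|\lesssim\ell^2$ and $|\partial_hb_\psi|\lesssim\ell$ for $h\le s\le2\ell$. Fubini's theorem and integration by parts in $h$ give, for all $\psi\in\Phi$ and $s\in[\ell,2\ell]$,

$$\left|\operatorname{Im}\int_0^\ell wZ\,\overline{b_\psi}\,dh\right|\lesssim\ell^2|I(\ell)|+\ell\int_0^\ell|I(x)|dx+\int_0^{2\ell}\left(|I_u(\ell\wedge u)|+\int_0^{\ell\wedge u}|I_u(x)|dx\right)du.\tag{A.4}$$

The right-hand side does not depend on $\psi$ or $s$.

Lemma 3 applies to $I(x)$ with $\bar c=1$. It applies to $I_u(x)$ with $c_1=-D\sin((u-h/2)D)$. Since $0<p/2-1\le1$, we may then take $\bar c(D)=(2\ell)^{p/2-1}|D|^{p/2}$. Hence the right-hand side of (A.4) has mean $\lesssim\ell^{p/2}\sqrt{N_\ell/(nT)}$.

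**Step 2: Summing the scales.** On $[0,\infty)$ the envelope $a$ is comparable to a nonincreasing function, so

$$N_\ell=\frac{\ell^3}{T^3}\int_0^Tt^2a(\ell t)^2\omega(\ell t)\,dt\gtrsim\frac{\ell^3J_n(T)}{T^3}.$$

The $\ell$-th term therefore contributes at most a multiple of

$$\frac{\ell^{p/2}}{\sqrt{nTN_\ell}}\lesssim\ell^{(p-3)/2}\frac{T}{\sqrt{nJ_n(T)}}.$$

As $p>3$, the sum over dyadic $\ell$ converges. This proves (A.3). $\square$

### A.3 Proof of Theorem 2

A variable $U^\circ$ as in (ii) always exists, so it suffices to prove (ii). For an integrable function $f$, write $\mathcal Ff(t)=\int e^{\mathrm itx}f(x)dx$.

Let $\gamma$ be the convolution of the probability densities proportional to $(1+x^2)^{-3}$ and to $x^{-6}\sin^6(x/6)$. It is symmetric, $\gamma(x)\asymp(1+|x|)^{-6}$, and $\gamma*\gamma\lesssim\gamma$. Its transform $\mathcal F\gamma$ is $C^4$, positive on $(-1,1)$, and zero elsewhere. By Plancherel's identity,

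$$\int\frac{f^2}{\gamma}\lesssim\int\big(|\mathcal Ff|^2+|(\mathcal Ff)'''|^2\big).\tag{A.5}$$

**Step 1: Error laws with a common modulus.** Let $\theta$ be real, smooth, odd and supported in $\{1/4\le|s|\le3/4\}$, with $\theta(1/2)=1$. Define

$$\varphi_\lambda(s)=\varphi_{U^\circ}(s)\,\big[1-\eta+\eta\mathcal F\gamma(s)\big]\,e^{\mathrm i\lambda\theta(s)},\qquad0\le\lambda\le\lambda_0\le1.$$

Then $\varphi_0$ is the transform of a density $g_0\asymp\gamma$. For small $\eta$, this density has $p$-th absolute moment below $M$, and $|\varphi_0|\ge\kappa$ on $[-1,1]$.

The function $e^{\mathrm i\lambda\theta}-1$ is the transform of a real Schwartz function bounded by a multiple of $\lambda\gamma$. Hence $\varphi_\lambda=\mathcal Fg_\lambda$ with $|g_\lambda-g_0|\lesssim\lambda\gamma$. Also $\varphi_\lambda=\varphi_0$ near zero. For small $\lambda_0$, it follows that $g_\lambda\asymp\gamma$ is a mean-zero density and $\varphi_\lambda\in\Phi$. For $|s|\ge1$ we have $\varphi_\lambda=(1-\eta)\varphi_{U^\circ}$, as (ii) requires.

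Let $\mathbf U_j=(T\epsilon_{j1},T\epsilon_{j2})$ have density $q_\lambda(u)=g_\lambda(u_1)g_\lambda(u_2)$. Let $v$ be the real Schwartz function with $\mathcal Fv=\mathrm i\theta$, so that $\partial_\lambda g_\lambda=g_\lambda*v$. Put

$$\Gamma_\lambda(u)=\int_{\mathbb R}x\,v(x)\int_0^1q_\lambda\big(u_1-(1-y)x,\;u_2+yx\big)\,dy\,dx.$$

Since $g_\lambda(z-x)\lesssim(1+|x|)^6g_\lambda(z)$ and $\int v=\int xv=0$,

$$|\partial_\lambda q_\lambda|+|\Gamma_\lambda|\lesssim q_\lambda,\qquad\int\partial_\lambda q_\lambda=\int\Gamma_\lambda=0.\tag{A.6}$$

Taking the bivariate transform and integrating over $y$ gives

$$\mathrm i(s_1+s_2)\,\mathcal F\Gamma_\lambda=\mathrm i\big(\theta(s_1)+\theta(s_2)\big)\varphi_\lambda(s_1)\varphi_\lambda(s_2)=\mathcal F(\partial_\lambda q_\lambda).\tag{A.7}$$

**Step 2: An information inequality.** Draw a density $f$ from a prior supported on densities with $f\ge\gamma/2$. Given $f$, draw $X_1,\dots,X_n$ independently from it, and independently of the errors. Let $P_\lambda$ be the resulting law of the observations.

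Let $\bar f_j=\mathbb E[f\mid X_k,\,k\ne j]$, which is the conditional density of $X_j$ given the other $X_k$. Write $\bar f_j=\bar f_j^L+\bar f_j^H$ by a rule common to all $j$, where $\bar f_j^L$ is smooth and is integrable together with its derivative. We claim that

$$\operatorname{TV}(P_0,P_\lambda)^2\lesssim\lambda^2n\,\mathbb E\int\frac{T^{-2}\big((\bar f_1^L)'\big)^2+(\bar f_1^H)^2}{\gamma}.\tag{A.8}$$

Let $F$ be a function of the data with $|F|\le1$. By dominated convergence,

$$\partial_\lambda\mathbb E_\lambda F=\sum_j\mathbb E_\lambda\Big[F\,\frac{\partial_\lambda q_\lambda}{q_\lambda}(\mathbf U_j)\Big].$$

In the $j$-th term, condition on $(X_k,\mathbf U_k)_{k\ne j}$. What remains is the integral of $F$ against $\bar f_j(x)\,\partial_\lambda q_\lambda(u)\,dx\,du$, and $F$ depends on $(x,u)$ only through $(Tx+u_1,Tx+u_2)$. Under this map, the finite signed measures with densities

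$$\bar f_j^L(x)\,\partial_\lambda q_\lambda(u)\qquad\text{and}\qquad-T^{-1}(\bar f_j^L)'(x)\,\Gamma_\lambda(u)$$

have the same image. Indeed, by (A.7) both images have transform $\mathcal F\bar f_j^L(T(s_1+s_2))\,\mathrm i(s_1+s_2)\,\mathcal F\Gamma_\lambda(s_1,s_2)$. Therefore $\partial_\lambda\mathbb E_\lambda F=\mathbb E_\lambda[F\sum_j\Psi_j]$, where

$$\Psi_j=-\frac{(\bar f_j^L)'(X_j)}{T\bar f_j(X_j)}\,\frac{\Gamma_\lambda}{q_\lambda}(\mathbf U_j)+\frac{\bar f_j^H(X_j)}{\bar f_j(X_j)}\,\frac{\partial_\lambda q_\lambda}{q_\lambda}(\mathbf U_j).$$

Given $X_1,\dots,X_n$, the $\Psi_j$ are independent, and they are centered by (A.6). Thus $|\partial_\lambda\mathbb E_\lambda F|^2\le n\,\mathbb E_\lambda\Psi_1^2$. Using (A.6) and $\bar f_1\ge\gamma/2$, and integrating over $\lambda$, gives (A.8).

Steps 3 to 5 construct a prior, supported on laws satisfying Assumption 1, for which

$$\operatorname{TV}(P_0,P_\lambda)^2\lesssim\lambda^2\big(1+nJ_n(T)/T^2\big).\tag{A.9}$$

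Throughout, $A\ge0$ is a smooth even function that vanishes on $[0,1/4]$ and equals $a$ on $[1/2,\infty)$.

**Step 3: The SS case.** Here $A$ is a Schwartz function. For small $\eta'>0$, the function $f=\gamma+\eta'\mathcal F^{-1}A$ is a density between $\gamma/2$ and $3\gamma/2$, and $\mathcal Ff\asymp a$. It satisfies Assumption 1 for small $c_x$ and large $C_x$. Take the point mass at $f$ as the prior, with $\bar f_j^L=f$ and $\bar f_j^H=0$. By (A.5), $\int(f')^2/\gamma<\infty$. Since $J_n(T)\asymp1$, (A.8) yields (A.9).

**Step 4: A prior for the OS case.** Let $\chi$ be smooth, equal to one on $[0,1]$, and supported in $[-1/2,3/2]$. Under a probability $\mathbb P$, let $\xi_2,\xi_3,\dots$ be independent and uniform on $\{0,1\}$. For $t\ge0$, define

$$A_\xi(t)=A(t)\exp\Big(\mathrm i\pi\sum_{m\ge2}\xi_m\chi(t-m)\Big),\qquad A_\xi(-t)=\overline{A_\xi(t)}.$$

Each derivative of $A_\xi$ is $O(a(t))$, uniformly in $\xi$. The key property is that, for $m\ge2$,

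$$\text{on }[m,m+1],\ A_\xi\text{ is }(-1)^{\xi_m}\text{ times a function that does not involve }\xi_m.\tag{A.10}$$

We need $\mathcal F\gamma+\eta'A_\xi$ to be a characteristic function. Take a smooth real $\zeta$ supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\zeta(t-m)=1$. For $m\ge0$, let

$$W_m(x)=\frac{(1+x^2)^3}{\pi}\operatorname{Re}\int_0^\infty e^{-\mathrm itx}\zeta(t-m)A_\xi(t)\,dt.$$

Repeated integration by parts gives

$$|W_m(x)|\lesssim\frac{a(m)}{1+|x|},\qquad|W_m'(x)|\lesssim\frac{(1+m)a(m)}{1+|x|}.$$

The function $W_m$ depends only on $\xi_{m-2},\dots,\xi_{m+1}$, and it is centered for $m\ge3$ by (A.10).

For $K=4,8,16,\dots$, put $V_K=\sum_{K\le m<2K}W_m$. Apply Hoeffding's inequality within each residue class of $m$ modulo 4. For any fixed $\nu\ge2$, the $L^\nu(\mathbb P)$ norms satisfy

$$\|V_K(x)\|_\nu\lesssim\frac{K^{1/2-\beta_x}}{1+|x|},\qquad\|V_K'(x)\|_\nu\lesssim\frac{K^{3/2-\beta_x}}{1+|x|}.$$

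Since $\sup|V_K|^\nu\le\nu\int|V_K|^{\nu-1}|V_K'|$, Hölder's inequality gives $\big\|\sup_x|V_K|\big\|_\nu\lesssim K^{1/2-\beta_x+1/\nu}$.

Choose $\nu$ with $\nu(\beta_x-1/2)-1\ge2\beta_x$, and let $R_K=\sum_{K'\ge K}\sup_x|V_{K'}|$, the sum being over powers of two. By Minkowski's inequality, $\mathbb ER_K^\nu\lesssim K^{-2\beta_x}$.

Let $K_0$ be the smallest power of two with $K_0\ge4n^{1/(2\beta_x)}$. Put $C_0=1+2\mathbb ER_4$ and

$$\mathcal G=\{R_4-R_{K_0}\le C_0\}\cap\{R_{K_0}\le C_0\},$$

where $R_4-R_{K_0}$ denotes the finite sum over $K<K_0$. Markov's inequality gives

$$\mathbb P(\mathcal G)\ge\mathbb P(R_4\le C_0)\ge\tfrac12,\qquad\mathbb P(R_{K_0}>C_0)\lesssim1/n.\tag{A.11}$$

For $\xi\in\mathcal G$, define

$$f_\xi=\gamma+\eta'(1+x^2)^{-3}\Big(\sum_{m=0}^3W_m+\sum_KV_K\Big).$$

The series converges uniformly, and the bracket is bounded by a constant. For a small $\eta'$ that does not depend on $n$, we have $\gamma/2\le f_\xi\le3\gamma/2$ and $\mathcal Ff_\xi=\mathcal F\gamma+\eta'A_\xi$. In particular $\int f_\xi=1$. Since $A_\xi=A$ on $[-1,1]$, we also have $|\mathcal Ff_\xi|=\mathcal F\gamma+\eta'A\asymp a$. So $f_\xi$ satisfies Assumption 1 for small $c_x$ and large $C_x$. The prior is the law of $f_\xi$ under $\mathbb P(\cdot\mid\mathcal G)$.

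**Step 5: What the other observations reveal.** Expectations now refer to this prior. Let $\xi_{-m}$ denote all coordinates except $\xi_m$, and put

$$\mu_m=\mathbb E\big[(-1)^{\xi_m}\mid\xi_{-m},X_2,\dots,X_n\big].$$

We claim that

$$\mathbb E\mu_m^2\lesssim\omega(m)+1/n.\tag{A.12}$$

For $m\le K_0$ this holds because $\omega(m)\asymp1$. Let $m>K_0$, so that $\omega(m)=na(m)^2$. Changing $\xi_m$ does not affect the first event in $\mathcal G$, and it preserves $\mathbb P$. By (A.11), the prior probability that this change takes $\xi$ out of $\mathcal G$ is $O(1/n)$.

In the remaining case, both values of $\xi_m$ are equally likely given $\xi_{-m}$. Let $f^0,f^1$ be the corresponding densities, and let $L_0,L_1$ be the likelihoods of $X_2,\dots,X_n$. Then $\mu_m=(L_0-L_1)/(L_0+L_1)$. By subadditivity of the squared Hellinger distance,

$$\mathbb E[\mu_m^2\mid\xi_{-m}]=\int\frac{(L_0-L_1)^2}{2(L_0+L_1)}\le\int\big(\sqrt{L_0}-\sqrt{L_1}\big)^2\lesssim n\int\frac{(f^0-f^1)^2}{\gamma}.$$

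The transform of $f^0-f^1$ is supported in $\pm[m-1/2,m+3/2]$, and it is $O(a(m))$ together with its first three derivatives. By (A.5), the last expression is $O(na(m)^2)$. This proves (A.12).

Combining (A.10), (A.12) and Jensen's inequality gives

$$\mathbb E\big|(\mathcal F\bar f_1)^{(k)}(t)\big|^2\lesssim a(t)^2\big(\omega(t)+1/n\big),\qquad k=0,1,2,3,$$

for $|t|\ge2$. For $|t|<2$ the same bound holds because the right-hand side is bounded away from zero.

Define $\bar f_j^L$ by $\mathcal F\bar f_j^L(t)=\mathcal F\bar f_j(t)\,\zeta_0(t/T)$, where $\zeta_0$ is smooth, even, equal to one on $[-1/2,1/2]$, and supported in $[-1,1]$. By (A.5) and $\int a^2<\infty$, the expectation in (A.8) is at most a multiple of

$$T^{-2}\int_0^T(1+t)^2a^2\omega\,dt+\int_{T/2}^\infty a^2\omega\,dt+\frac1n.$$

The first term is $\lesssim J_n(T)/T^2$, because $J_n(T)\gtrsim1$. The second is $\lesssim Ta(T)^2\omega(T)\le3J_n(T)/T^2$, because $\beta_x>1/2$ and $a^2\omega$ is nonincreasing. This proves (A.9).

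**Step 6: Conclusion.** Take $\lambda=c'r_n(T)$ with $c'\le\lambda_0$ small. By (A.9), $\operatorname{TV}(P_0,P_\lambda)\le1/2$. The two values of $\varphi_\epsilon(T/2)$ differ by

$$|\varphi_0(1/2)|\,|e^{\mathrm i\lambda}-1|\ge2\kappa\lambda/\pi.$$

By Le Cam's two-point argument, every estimator errs by at least $\kappa\lambda/\pi$ with probability at least $1/4$ under $P_0$ or $P_\lambda$. Each of these is a mixture of models in $\mathcal P_T$ with a single error law, so the same holds under one of those models. $\square$

### A.4 Proof of Theorem 3

Let $\tilde d(u)=n^{-1}\sum_je^{\mathrm iuD_j}$. For a variable $V$, let $\hat C_V(u)=n^{-1}\sum_j(V_j-\bar V)e^{\mathrm iuD_j}$. With $U_1=T\epsilon_1$, a change of variables gives

$$\tilde\varphi_\epsilon(Ts)=\exp\left(\mathrm i\int_0^s\frac{T\hat C_X(u)+\hat C_{U_1}(u)}{\tilde d(u)}\,du\right).$$

All the following bounds are uniform over $\mathcal P_T$ and $|s|\le1$. We have $d\ge\kappa^2$ and $\sup_{|u|\le1}|\tilde d-d|\le\int_{-1}^1|\tilde d'-d'|=O_P(n^{-1/2})$. Also $\mathrm i\,\mathbb E[U_1e^{\mathrm iuD}]/d(u)=\varphi'(u)/\varphi(u)$. By second moment bounds, the term involving $\hat C_{U_1}$ contributes $\log\varphi(s)+O_P(n^{-1/2})$ to the exponent. Next,

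$$\hat C_X(u)=\frac1n\sum_j(X_j-\mathbb EX)\big(e^{\mathrm iuD_j}-d(u)\big)-(\bar X-\mathbb EX)\big(\tilde d(u)-d(u)\big).$$

The first term is $O_P(n^{-1/2})$ in $L^1[-1,1]$, and the second is $O_P(1/n)$. With $G_s(z)=\int_0^s\big(e^{\mathrm iuz}/d(u)-1\big)du$, we obtain

$$\frac{\tilde\varphi_\epsilon(Ts)}{\varphi(s)}=\exp\left(\frac{\mathrm iT}n\sum_j(X_j-\mathbb EX)G_s(D_j)+O_P\Big(\frac Tn+\frac1{\sqrt n}\Big)\right).\tag{A.13}$$

The exponent is uniformly $O_P(T/\sqrt n)$, which proves (i).

For (ii), there is $s\in(0,1]$ with $\sigma_s^2:=\mathbb E[(\operatorname{Im}G_s(D))^2]>0$. Otherwise, almost surely $\operatorname{Im}G_s(D)=0$ for all $s\in(0,1]$, and differentiating in $s$ would give $D=0$. Since $T\to\infty$, (A.13) and the central limit theorem yield

$$\frac{\sqrt n}T\log\left|\frac{\tilde\varphi_\epsilon(Ts)}{\varphi(s)}\right|\xrightarrow{d}N\big(0,\sigma_s^2\operatorname{Var}X\big).$$

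The limit has no atom at zero. Part (ii) now follows from $|\varphi(s)|\ge\kappa$ and the inequality $|e^z-1|\ge\min\{1,|z|\}/2$ for real $z$. $\square$
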